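# Cross-Examination: The Exact Value of Adaptive Queries in ℓ∞ Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box adversarial attacks estimate a gradient from directional derivatives, and the standard estimators choose their directions without looking at the answers. We ask what this costs in the $\ell_\infty$ threat model, and find the exact constant when the number of queries is large but small relative to the dimension. A small change to the exponentiated-gradient update of Ilyas, Engstrom and Mądry uses a factor $\pi/2$ fewer queries than natural evolution strategies (NES) on every sufficiently spread-out gradient. For isotropic gradients this is optimal. Under Gaussian time- and data-dependent priors with local spatial covariance $\Sigma$, the gain from adaptivity is $\frac\pi2\,\mathrm{OPT}(\Sigma)/\mathrm{SDP}(\Sigma)$, the slack in the little Grothendieck inequality. When correlations are nonnegative, the gain is the full $\pi/2$ and tiling is asymptotically optimal. For general covariances, securing any fixed part of the gain is NP-hard.

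## 1 Introduction

An attacker with access to the loss of a classifier can use finite differences to measure inner products with its gradient. Ilyas, Engstrom and Mądry [IEM18] isolate the resulting *gradient estimation problem*: use a few such measurements to find a direction well correlated with the gradient. They argue that NES [IEAL18] is essentially least squares, and that least squares is optimal. They then improve on it with two priors: successive gradients are similar, and so are the gradient entries of nearby pixels.

Their definition permits adaptive queries, but their optimality theorems fix the query matrix and measure Euclidean error. Their $\ell_\infty$ attacks, meanwhile, use only the signs of the estimate. This suggests a question: *if the estimate will be used for an $\ell_\infty$ step, is it still optimal to choose the queries in advance?*

Take a standard Gaussian gradient in $\mathbb R^d$. After any $k$ linearly independent queries, its posterior mean has expected squared length $k$, whether or not the queries were adaptive. The value of an $\ell_\infty$ step, however, is the $\ell_1$ norm of that mean. Fixed queries make its entries Gaussian, which gives at most $\sqrt{2kd/\pi}$. Entries of equal magnitude would give $\sqrt{kd}$. We show that an adaptive attacker can reach the larger value with far fewer queries than coordinates.

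### 1.1 Our contributions

For a positive semidefinite matrix $\Sigma$, write
$$\mathrm{OPT}(\Sigma)=\max_{s\in\{\pm1\}^d}s^\top\Sigma s,\qquad \mathrm{SDP}(\Sigma)=\max_{X\succeq0,\ X_{ii}=1}\langle X,\Sigma\rangle .$$

1. We give an estimator that needs no prior and saves a factor $\pi/2$ in queries over NES (Theorem 1).
2. We solve the $\ell_\infty$ estimation problem to first order under Gaussian versions of both priors of [IEM18]. The adaptive optimum is governed by $\mathrm{OPT}$ and the non-adaptive optimum by $\mathrm{SDP}$ (Theorem 2).
3. We show that no centered Gaussian prior has an asymptotically larger adaptivity gap (Theorem 3).
4. We determine what adaptivity costs. With $r$ batches of queries, the loss in efficiency is $e^{-\Theta(\sqrt r)}$ (Theorem 4). For general $\Sigma$, beating the non-adaptive optimum is NP-hard, even when nearly the full gain is available (Theorem 5).

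**Table 1.** Queries per step needed to reach expected inner product $S$, to first order, when $1\ll k\ll d$. The factor $\tau_t$ tends to $1/(1-\rho^2)$, where $\rho$ is the correlation between successive gradients.

| Gaussian prior | Best non-adaptive | Best adaptive |
|---|---|---|
| Isotropic, one gradient | $\frac\pi2 S^2/d$ | $S^2/d$ |
| Time and data, $\Sigma_{ij}\ge0$ | $\frac\pi2S^2/(\tau_t\mathbf 1^\top\Sigma\mathbf 1)$ | $S^2/(\tau_t\mathbf 1^\top\Sigma\mathbf 1)$ |
| Time and data, any local $\Sigma$ | $\frac\pi2S^2/(\tau_t\,\mathrm{SDP}(\Sigma))$ | $S^2/(\tau_t\,\mathrm{OPT}(\Sigma))$ |

## 2 The gradient estimation problem in the ℓ∞ threat model

### 2.1 Queries and scores

Following [IEM18], we treat a finite difference as an exact inner product query. We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product.

**Definition 1 ($\ell_\infty$ gradient estimation).** At step $t$, a possibly randomized attacker makes at most $k$ queries $a\mapsto\langle a,g_t\rangle$ to a gradient $g_t\in\mathbb R^d$, and outputs $s_t\in[-1,1]^d$. Its *score* is $\mathbb E\langle s_t,g_t\rangle$. It is *non-adaptive* if its queries do not depend on any answers.

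The score is the first-order increase in loss per unit of $\ell_\infty$ perturbation. Unbiased rounding turns $s_t$ into a sign vector with the same score. We drop $t$ when there is one gradient.

NES and least squares are non-adaptive. So is the bandit estimator of [IEM18], as given in their Algorithm 2. It probes $v\pm\delta u$, where $v$ is the latent vector and $u$ is fresh noise, and $v$ cancels from the difference of the answers.

### 2.2 Gradient priors

**Time-dependent priors.** We take $g_t=\Sigma^{1/2}z_t$ and $z_{t+1}=\rho z_t+\sqrt{1-\rho^2}\,z_t'$. Here $0\le\rho<1$, and $z_1,z_1',z_2',\dots$ are independent standard Gaussian vectors. The attacker knows $\Sigma$ and $\rho$. Set
$$\tau_0=0,\qquad \tau_t=1+\rho^2\tau_{t-1}.$$

**Data-dependent priors.** Coordinates are the pixel–channel pairs of an $n\times n$ image with $\kappa$ channels, so $d=\kappa n^2$. Let $x_i\in\mathbb Z^2$ be the pixel of coordinate $i$, and fix a summable function $\psi:\mathbb Z^2\to[0,\infty)$. We call $\Sigma$ *local* if
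$$|\Sigma_{ij}|\le\psi(x_i-x_j)\quad\text{for all }i,j,\qquad\text{and}\qquad\operatorname{tr}\Sigma\ge d.$$
We do not assume translation invariance.

## 3 Gradient estimation with adaptive queries

### 3.1 Probing the undecided coordinates

The exponentiated-gradient update of [IEM18] maintains $v\in[-1,1]^d$. To first order, it moves $v$ along $(1-v^2)\circ u$ in proportion to $\langle u,g\rangle$. We instead *query* along $(1-v^2)\circ u$, and normalize the step. A coordinate near $\pm1$ then stops adding interference to the measurements of the others.

> **Algorithm 1.** $\mathrm{Walk}(g,v,B,k)$, from a starting point $v$ with budget $B\ge0$
>
> 1. Set $b=\lceil k^{1/3}\rceil$, $R=\lfloor k/b\rfloor$ and $\delta=\sqrt{Bb/R}$.
> 2. Repeat $R$ times:
>    - Set $\sigma_i=1-v_i^2$, and draw a matrix $U$ of independent uniform signs with $b$ rows.
>    - Use $b$ queries to obtain $y=U(\sigma\circ g)$.
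>    - If $|y|\le2\delta\sqrt b$, return $v$.
>    - Set $v\leftarrow v+\delta\,\sigma\circ U^\top y/|y|^2$.
> 3. Return $v$.

Every completed batch raises $\langle v,g\rangle$ by exactly $\delta$, so a full run gains about $\sqrt{kB}$. The proof shows that a run raises $\sum_i g_i^2v_i^2$ by at most about $B$, and that the walk can continue until this sum is nearly $|g|^2$.

We measure how spread out $g\neq0$ is by its effective dimension $D(g)=|g|^4/\|g\|_4^4$. A standard Gaussian vector has $D(g)\approx d/3$. All proofs are in Appendix A.

**Theorem 1 (Adaptive queries beat NES).** *There is a universal constant $C$ with the following property. For $\varepsilon\in(0,\frac12)$ and $k\ge C\varepsilon^{-7}$, there is a $k$-query attacker using $O(kd)$ arithmetic operations whose output always satisfies $\langle s,g\rangle\ge0$. For every $g$ with $D(g)\ge Ck/\varepsilon^6$, with probability at least $1-\varepsilon$,*
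$$\langle s,g\rangle\ge(1-\varepsilon)\sqrt k\,|g| .$$
*By comparison, the sign of the $k$-query Gaussian NES estimate has score*
$$\Big(\sqrt{2/\pi}+O\big(1/k+\sqrt{k/D(g)}\big)\Big)\sqrt k\,|g|.$$

### 3.2 Incorporating the priors

For the data prior, we run the walk on signed tile sums. For the time prior, we shrink the latent vector and carry it to the next step.

> **Algorithm 2.** Estimation with priors, with horizon $T$, tile length $\ell$ and slack $\varepsilon$
>
> 1. Let $s^*$ attain $\mathrm{OPT}(\Sigma)$. Cut the image into $\ell\times\ell$ tiles, each containing all channels. Boundary tiles may be smaller.
> 2. For each tile $J$, define $\bar g_{t,J}=\sum_{i\in J}s_i^*g_{t,i}$.
> 3. Set $Q=\mathbb E|\bar g_t|^2$, $Q'=(1-2(T+1)\varepsilon)Q$ and $v=0$.
> 4. For $t=1,\dots,T$:
>    - Set $v\leftarrow\mathrm{Walk}\big(\bar g_t,\ \rho\sqrt{\tau_{t-1}/\tau_t}\,v,\ Q'/\tau_t,\ k\big)$.
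>    - Output $s_{t,i}=s_i^*v_J$ for $i\in J$.

One query to $\bar g_t$ costs one query to $g_t$, and $\langle s_t,g_t\rangle=\langle v,\bar g_t\rangle$.

**Theorem 2 (Optimal scores with priors).** *Fix $\kappa,\psi,\rho$ and $T$. Let $k\to\infty$ and $k/d\to0$, along any sequence of local covariances. At each step $t\le T$, the best possible score is*
$$(1+o(1))\sqrt{k\tau_t\,\mathrm{OPT}(\Sigma)},$$
*and the best non-adaptive score is*
$$(1+o(1))\sqrt{\tfrac2\pi\,k\tau_t\,\mathrm{SDP}(\Sigma)}.$$
*Algorithm 2 attains the first value at all these steps when $\ell\to\infty$ and $\varepsilon\to0$ sufficiently slowly. NES with momentum $\rho$ and a suitable query covariance attains the second.*

Taking $\Sigma=I$ shows that both leading constants in Theorem 1 are optimal in their classes.

**Tiling is optimal.** If $\Sigma$ has nonnegative entries, we may take $s^*=\mathbf 1$, and $\mathrm{OPT}=\mathrm{SDP}=\mathbf 1^\top\Sigma\mathbf 1$. Algorithm 2 then uses the average pooling of [IEM18], extended across channels. Restricting to such tiles loses nothing to first order, and the factor $\pi/2$ multiplies the gains from the two priors.

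**Relation to Grothendieck's inequality.** In general, adaptivity divides the number of queries by
$$\frac\pi2\cdot\frac{\mathrm{OPT}(\Sigma)}{\mathrm{SDP}(\Sigma)}.$$
The little Grothendieck inequality states that $\mathrm{SDP}\le\frac\pi2\mathrm{OPT}$ for all positive semidefinite matrices, and its constant is sharp (see [Nes98, BRS17]). Here it says that adaptivity cannot hurt.

Every nonzero positive semidefinite $\Sigma_0$ gives, after scaling, a local prior $I\otimes\Sigma_0$ with the same ratio. So there are priors whose gain is arbitrarily close to $1$. For an intermediate example, take independent pixels with three unit-variance channels and pairwise correlation $-\frac12$. Per pixel, $\mathrm{OPT}=4$ and $\mathrm{SDP}=\frac92$, so the gain is $4\pi/9$.

## 4 Limits and costs of adaptivity

In this section there is one gradient $g\sim N(0,\Sigma)$. Let $A_k(\Sigma)$ and $N_k(\Sigma)$ be the best adaptive and non-adaptive scores.

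### 4.1 Arbitrary covariances

Long-range correlations cannot enlarge the gap, and neither can a budget comparable to $d$.

**Theorem 3 (The largest gap).** *As $k\to\infty$, uniformly over all $d$ and all $\Sigma\succeq0$,*
$$A_k(\Sigma)\le\Big(\sqrt{\pi/2}+O\big(\sqrt{(\log k)/k}\big)\Big)N_k(\Sigma).$$

### 4.2 Few batches

An *$r$-batch* attacker submits its queries in $r$ groups, each chosen after the previous groups have been answered. Its efficiency is determined by a scalar recursion. For $Z\sim N(0,1)$, put
$$V_0(x)=(|x|-1)^2,\qquad V_{j+1}(x)=\inf_{\sigma\ge0}\mathbb E\,V_j(x+\sigma Z),\qquad e_r=V_r(0).$$
In particular, $e_1=1-2/\pi$.

**Theorem 4 (Optimal score with $r$ batches).** *Fix $r$. In the regime of Theorem 2, suppose that $\mathrm{OPT}(\Sigma)=\mathrm{SDP}(\Sigma)$. Then the best $r$-batch score is*
$$(1+o(1))\sqrt{(1-e_r)\,k\,\mathrm{OPT}(\Sigma)}.$$
*Moreover, $e_r=\exp(-\Theta(\sqrt r))$ as $r\to\infty$.*

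Thus $\Theta(\log^2(1/\varepsilon))$ batches are necessary and sufficient to come within a factor $1-\varepsilon$ of the adaptive optimum.

### 4.3 Computation

The non-adaptive design in Theorem 2 comes from a semidefinite program, whereas Algorithm 2 needs $s^*$. For general covariances, no efficient attacker can avoid this difficulty. In the next statement $\Sigma$ is rational, and answers are supplied to polynomially many bits.

**Theorem 5 (Hardness).** *Fix $\gamma\in(0,\frac1{10})$. Suppose that a randomized polynomial-time attacker, given $\Sigma$ and $k$, has score at least $(1+\gamma)N_k(\Sigma)$ whenever $A_k(\Sigma)\ge(\sqrt{\pi/2}-\gamma)N_k(\Sigma)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 5 Related work

The estimation problem, both priors, tiling and the exponentiated-gradient update come from [IEM18]. Cheng et al. [CDP+19] optimize a family of prior-guided random estimators for Euclidean error. The closest formulation to ours is that of Al-Dujaili and O'Reilly [AO19], who pose gradient sign estimation with the same objective. Their adaptive algorithm, SignHunter, has a guarantee that requires more than $d$ queries. The attacks of [MAS19, ACFH20] also search the cube adaptively. We know of no earlier determination of the optimal adaptive score for $k\ll d$, or of its gap to the non-adaptive score.

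To first order, Algorithm 1 is normalized NES in the coordinates $\operatorname{artanh}v$. Tanh parametrizations appear in [CW17], and are combined with NES in [LLW+19]. Our contribution here is the normalization and the proof of optimality.

For linear approximation problems under Gaussian measures, adaptivity does not reduce mean squared error [WW84]. For noisy best-arm identification in linear bandits, Maiti, Xu and Jamieson [MXJ26] show that it helps by at most logarithmic factors on the cube. Our results concern exact queries and leading constants.

Several of our ideas have earlier sources. Concentrating measurements on unresolved questions goes back to sequential testing [Wal45] and underlies distilled sensing [HCN11]. Walks that slow or stop at the faces of the cube appear in [LM12, CHHL18], and our square-root potential is adapted from the latter. Steering each coordinate by a scalar martingale is familiar from [Mon19]. Our non-adaptive estimator is a form of hyperplane rounding [GW95, Nes98]. Theorem 5 is a reduction from the hardness theorem of Briët, Regev and Saket [BRS17].

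## 6 Conclusion

In the $\ell_\infty$ threat model, adaptivity saves queries beyond what the priors already save. For local Gaussian priors, its exact value is the slack in the little Grothendieck inequality.

These results assume exact inner products and a gradient sequence that does not react to the attacker. The constants are asymptotic, and we have not tested the algorithms on trained networks. The exact adaptive score for $k$ proportional to $d$ remains open, even when $\Sigma=I$.

## A Proofs

We write $\chi_k$ for the length of a standard Gaussian vector in $\mathbb R^k$, so $\sqrt{k-1}\le\mathbb E\chi_k\le\sqrt k$. If $U$ is a standard Gaussian matrix with $k$ rows and $u$ is a unit vector, then $Uu$ is independent of $U(I-uu^\top)$. Consequently,
$$\frac{U^\top Uu}{|Uu|}\ \overset{d}{=}\ \chi_k u+(I-uu^\top)\xi,\tag{1}$$
where $\xi$ is standard Gaussian and independent of $\chi_k$. The symbols $O_P$ and $o_P$ denote bounds in probability.

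### A.1 Upper bounds on the score

**Lemma 1 (Posterior).** *At any moment of step $t$, given the attacker's random seed and all answers so far, $z_t$ has law $N(m,K)$ with $0\preceq K\preceq I$ and $\operatorname{tr}(I-K)\le k\tau_t$. The matrix $W=\mathbb E\,mm^\top$ satisfies $0\preceq W\preceq I$ and $\operatorname{tr}W\le k\tau_t$.*

*Proof.* Given the past, a query is a fixed functional $\langle a,z_t\rangle$. If $a^\top Ka=0$, it changes nothing. Otherwise the posterior stays Gaussian, and $K$ decreases by $Kaa^\top K/a^\top Ka$. This matrix has trace at most $1$, because $K^2\preceq K$.

Passing to the next step multiplies $I-K$ by $\rho^2$. The trace bound follows by induction. Finally, $W=I-\mathbb EK$ by the law of total covariance. ∎

Let $p_i$ be the $i$-th column of $\Sigma^{1/2}$, and put $F(W)=\sum_i\sqrt{p_i^\top Wp_i}$.

**Lemma 2 (Score bounds).** *For any $\Sigma\succeq0$ and any attacker, take $W$ at the end of step $t$.*

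*(a) The score is at most $\sqrt{k\tau_t\mathrm{OPT}(\Sigma)}$, and $\mathbb E\langle s_t,g_t\rangle^2\le(k\tau_t+1)\mathrm{OPT}(\Sigma)$.*

*(b) The score is at most $F(W)$, and $F(W)\le\sqrt{k\tau_t\mathrm{SDP}(\Sigma)}$.*

*(c) A non-adaptive attacker has score at most $\sqrt{2/\pi}\,F(W)$. For $t=1$, an $r$-batch attacker has score at most $\sqrt{1-e_r}\,F(W)$.*

*Proof.* (a) By convexity, $|\Sigma^{1/2}s|^2\le\mathrm{OPT}$ throughout the cube. Given the transcript, $\langle s_t,g_t\rangle$ has mean $\langle\Sigma^{1/2}s_t,m\rangle$ and variance at most $\mathrm{OPT}$. Apply Cauchy–Schwarz and $\mathbb E|m|^2\le k\tau_t$.

(b) The score is at most $\sum_i\mathbb E|\langle p_i,m\rangle|\le F(W)$. Choose unit vectors $u_i$ with $\langle u_i,W^{1/2}p_i\rangle=|W^{1/2}p_i|$. Then
$$F(W)=\Big\langle W^{1/2},\sum_iu_ip_i^\top\Big\rangle\le\sqrt{\operatorname{tr}W}\,\Big(\sum_{i,j}\Sigma_{ij}\langle u_i,u_j\rangle\Big)^{1/2}\le\sqrt{k\tau_t\mathrm{SDP}}.$$

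(c) For a non-adaptive attacker, $\langle p_i,m\rangle$ is a centered Gaussian given the seed. Jensen's inequality gives $\mathbb E|\langle p_i,m\rangle|\le\sqrt{\frac2\pi p_i^\top Wp_i}$.

For an $r$-batch attacker, let $M_j$ be the value of $\langle p_i,m\rangle$ after batch $j$. Then $M_0=0$, and each increment is a centered Gaussian given the past. Backward induction gives $\mathbb E(\lambda|M_r|-1)^2\ge e_r$ for all $\lambda\ge0$. Minimizing over $\lambda$ yields $(\mathbb E|M_r|)^2\le(1-e_r)\mathbb EM_r^2$. Take square roots and sum over $i$. ∎

### A.2 The two estimators and Theorem 1

Write $\Phi_g(v)=\sum_ig_i^2v_i^2$.

**Lemma 3 (The walk).** *Algorithm 1 stays in the cube, and each completed batch increases $\langle v,g\rangle$ by $\delta$. Suppose that $\varepsilon\in(0,\frac12)$, that $b/R\le\varepsilon^2/9$, and that the starting point satisfies $\Phi_g(v_0)+B\le(1-2\varepsilon)|g|^2$. Then, except with probability at most*
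$$k\exp(-\varepsilon^2b/96)+8\varepsilon^{-2}\sqrt{k/D(g)},$$
*all $R$ batches are completed and the output satisfies $\Phi_g(v)\le\Phi_g(v_0)+B+\varepsilon|g|^2$.*

*Proof.* Put $h=\sigma\circ g$ and $x=\delta U^\top y/|y|^2$. In a completed batch, $|x_i|\le\delta\sqrt b/|y|\le\frac12$. Hence $|\sigma_ix_i|\le1-|v_i|$, and $v$ stays in the cube. The increase in $\langle v,g\rangle$ is $\langle x,h\rangle=\delta$.

By scaling, assume $|g|=1$. Then $B\le1$, $\delta\le\varepsilon/3$ and $R\delta\le\sqrt k$. Put $\mu=\|g\|_4^2=D(g)^{-1/2}$. Cauchy–Schwarz gives
$$|h|\ge\sum_ig_i^2\sigma_i=1-\Phi_g(v).\tag{2}$$

Define $f_i=g_i^2v_i\sigma_i$ and $G=U\operatorname{diag}(h_i^2)U^\top-|h|^2I$. The matrix $G$ has zero diagonal. Given the past, its other entries are centered with variance $\sum_ih_i^4\le\mu^2$. Also $|f|\le\mu$. So, given the past,
$$\mathbb E|Uf|\le\sqrt b\,\mu,\qquad\mathbb E\|G\|_F\le b\mu.\tag{3}$$
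A completed batch changes $\Phi_g$ by
$$2\langle f,x\rangle+\sum_ih_i^2x_i^2\ \le\ \frac{2\delta|Uf|}{|y|}+\frac{\delta^2(|h|^2+\|G\|_F)}{|y|^2}.\tag{4}$$

Call a batch *good* if $|y|^2\ge(1-\varepsilon/4)b|h|^2$. Independent nonnegative variables $Y_l$ satisfy
$$\Pr\Big[\sum_l(\mathbb EY_l-Y_l)\ge a\Big]\le\exp\Big(-\frac{a^2}{2\sum_l\mathbb EY_l^2}\Big)$$
for $a>0$ [Mau03]. Here $\mathbb Ey_l^2=|h|^2$ and $\mathbb Ey_l^4\le3|h|^4$. So every batch that is started is good, except with probability at most $k\exp(-\varepsilon^2b/96)$.

For each started batch, set
$$\zeta=\frac{3\delta|Uf|}{\varepsilon\sqrt b}+\frac{2\delta^2\|G\|_F}{\varepsilon^2b}.$$
By (3), its conditional mean is at most $4\delta\mu/\varepsilon$. By Markov's inequality, the sum of all the $\zeta$ is at most $\varepsilon/2$, except with probability at most $8\sqrt k\mu/\varepsilon^2$.

Assume both events hold. If a batch starts with $\Phi_g\le1-\varepsilon$, then (2) gives $|y|^2\ge b\varepsilon^2/2>4\delta^2b$, so the batch is completed. By (4), it increases $\Phi_g$ by at most $(1+\varepsilon/2)\delta^2/b+\zeta$. Since $R\delta^2/b=B$, induction shows that $\Phi_g$ never exceeds $\Phi_g(v_0)+B+\varepsilon\le1-\varepsilon$. ∎

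Next we define NES with query covariance $X$ and momentum $\rho$, where $X\succeq0$ has unit diagonal. At step $u$, draw a matrix $A_u$ with $k$ independent $N(0,X)$ rows, and put $w_u=A_u^\top A_ug_u/|A_ug_u|$. Output $s_t=\operatorname{sign}\big(\sum_{u\le t}\rho^{t-u}w_u\big)$.

**Lemma 4 (NES).** *For $t\le T$ and fixed gradients with $g_u^\top Xg_u>0$,*
$$\mathbb E\langle s_t,g_t\rangle=\sqrt{\frac2{\pi\tau_t}}\;\mathbb E\chi_k\sum_{u\le t}\rho^{t-u}\frac{g_t^\top Xg_u}{\sqrt{g_u^\top Xg_u}}+O_T\Big(k\sum_{u\le t}\frac{\sum_i|g_{t,i}|(Xg_u)_i^2}{g_u^\top Xg_u}\Big).$$

*Proof.* Fix $i$. The correlation between the $i$-th entry of a query and its answer is $c_u=(Xg_u)_i/\sqrt{g_u^\top Xg_u}$. By Gaussian regression, $w_{u,i}$ has the law of $c_u\chi_k+\sqrt{1-c_u^2}\,Z$, with $Z$ independent of $\chi_k$. Different steps are independent. We claim that
$$\mathbb Es_{t,i}=\sqrt{\frac2{\pi\tau_t}}\;\mathbb E\chi_k\sum_u\rho^{t-u}c_u+O_T\Big(k\sum_uc_u^2\Big).$$

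If $\sum_uc_u^2>\frac12$, the error term dominates and there is nothing to prove. Otherwise, condition on the $\chi$ variables. The remaining Gaussian has variance $\tau_t-O(\sum_uc_u^2)\ge\frac12$. The claim follows from $\mathbb E\operatorname{sign}(x+Z)=\sqrt{2/\pi}\,x+O(x^2)$, which holds for all real $x$. Multiply by $g_{t,i}$ and sum over $i$. ∎

**Proof of Theorem 1.** Put $\varepsilon'=\varepsilon/10$. Spend $\lfloor\varepsilon'k\rfloor$ queries on random sign vectors, and let $\Gamma$ be the mean squared answer. By Chebyshev's inequality, $\Gamma$ is within a factor $1\pm\varepsilon'$ of $|g|^2$ with probability at least $1-\varepsilon'$.

Run Algorithm 1 from $v=0$ with the remaining queries and $B=(1-3\varepsilon')\Gamma$. When $\Gamma$ is accurate,
$$(1-4\varepsilon')|g|^2\le B\le(1-2\varepsilon')|g|^2.$$
We have $\varepsilon\ge k^{-1/7}$, so $\varepsilon^2k^{1/3}\ge k^{1/21}$. For $C$ large, Lemma 3 therefore applies with parameter $\varepsilon'$ and fails with probability at most $\varepsilon'$. Also $Rb\ge(1-2\varepsilon')k$. On success,
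$$\langle v,g\rangle=\sqrt{RbB}\ge(1-\varepsilon)\sqrt k\,|g|.$$
The inner product never decreases, so it is always nonnegative.

For NES, use Lemma 4 with $t=1$ and $X=I$, together with $\|g\|_3^3\le|g|\,\|g\|_4^2$. ∎

### A.3 Proof of Theorem 2

The upper bounds are in Lemma 2. For the lower bounds, fix $\ell$ and a small $\varepsilon$. Implied constants may depend on them and on $\kappa,\psi,T$.

**Consequences of locality.** The rows of $\Sigma$ have bounded absolute sums. Hence $\|\Sigma\|_{\mathrm{op}}=O(1)$ and $d\le\mathrm{OPT}\le\mathrm{SDP}=O(d)$. For each displacement $u$, at most $n^2\min(1,\|u\|_1/\ell)$ pixel pairs $(x,x+u)$ lie in different tiles. Therefore
$$\sum_{i,j\text{ in different tiles}}|\Sigma_{ij}|\le\eta_\ell d,\qquad\eta_\ell=\kappa\sum_u\psi(u)\min(1,\|u\|_1/\ell).\tag{5}$$
By dominated convergence, $\eta_\ell\to0$. We assume $\eta_\ell\le\frac12$.

**The adaptive score.** By (5), $Q\ge(1-\eta_\ell)\mathrm{OPT}$. Write $\bar g_t=Lz_t$, where $\|L\|_{\mathrm{op}}=O(1)$. Then $|\bar g_t|^2=Q+O_P(\sqrt d)$ and $\|\bar g_t\|_4^4=O_P(d)$. In particular,
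$$k/D(\bar g_t)\to0\quad\text{in probability.}\tag{6}$$

The potential of Lemma 3 changes when the gradient does, so we compare it with the fixed potential $\Psi(v)=\sum_Jv_J^2\,\mathbb E\bar g_{t,J}^2$. Let $v$ be any point of the cube determined by the transcript at some moment of step $t$. Put $H=L^\top\operatorname{diag}(v_J^2)L$, so that $\Phi_{\bar g_t}(v)=z_t^\top Hz_t$ and $\Psi(v)=\operatorname{tr}H$. By Lemma 1, the conditional mean of $z_t^\top Hz_t$ is
$$m^\top Hm+\operatorname{tr}(HK)=\Psi(v)+O(|m|^2+k).$$
Its conditional variance is $O(d+|m|^2)$. Since $\mathbb E|m|^2=O(k)=o(d)$,
$$\Phi_{\bar g_t}(v)=\Psi(v)+o_P(d).\tag{7}$$

Let $v_t$ be the latent vector after step $t$, and let $\alpha_t=\rho\sqrt{\tau_{t-1}/\tau_t}$. Note that $\alpha_t^2+1/\tau_t=1$. We claim that, with probability tending to $1$, the walk at step $t$ completes all its batches and
$$\Psi(v_t)\le Q'+2t\varepsilon Q.$$
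This inequality holds at $t=0$. Given it at $t-1$, (7) yields
$$\Phi_{\bar g_t}(\alpha_tv_{t-1})+Q'/\tau_t\le Q'+2(t-1)\varepsilon Q+o_P(d)\le(1-4\varepsilon)Q+o_P(d).$$
So the hypotheses of Lemma 3 hold with probability tending to $1$. Apply that lemma conditionally on the gradients and the past. Its failure probability tends to $0$ by (6). Its conclusion, together with (7), proves the claim at $t$.

Let $S_t$ be the score. The innovation in $g_t$ is independent of $v_{t-1}$, and each completed batch adds exactly $\delta$. Thus $S_0=0$ and
$$S_t=\rho\alpha_tS_{t-1}+(1-o(1))\sqrt{kQ'/\tau_t}.$$
Induction gives $S_t=(1-o(1))\sqrt{k\tau_tQ'}$.

**The non-adaptive score.** Take an optimizer for $\mathrm{SDP}(\Sigma)$, and set its entries between different tiles to zero. The result $X$ is positive semidefinite with unit diagonal, and $\|X\|_{\mathrm{op}}\le\kappa\ell^2$. By (5), $\langle X,\Sigma\rangle\ge(1-\eta_\ell)\mathrm{SDP}$.

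For $u\le t$, the variable $g_t^\top Xg_u$ has mean $\rho^{t-u}\langle X,\Sigma\rangle$ and variance $O(d)$. The sum $\sum_i|g_{t,i}|(Xg_u)_i^2$ has mean $O(d)$. By Lemma 4, the score conditional on the gradients is
$$(1+o_P(1))\sqrt{\tfrac2\pi k\tau_t\langle X,\Sigma\rangle}+O_P(k),$$
and $k=o(\sqrt{kd})$. After division by $\sqrt{kd}$, this conditional score is bounded in $L^2$ by Lemma 2(a). It is therefore uniformly integrable, and we may take expectations.

In both cases, letting $\ell\to\infty$ and $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

### A.4 Proof of Theorem 3

Take any attacker and its matrix $W$. The part of $z$ orthogonal to the range of $\Sigma$ is never observed. So the range of $W$ lies in that of $\Sigma$, and $\langle a,z\rangle$ can be queried for every $a$ in the range of $W$.

Let $\varepsilon=C_0\sqrt{(\log k)/k}$ and $W'=(1-2\varepsilon)W$. We construct a random orthogonal projection $P$ of rank at most $k$, with range inside that of $W$, such that
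$$\mathbb E|Px|\ge\sqrt{x^\top W'x/(1+\varepsilon)}\qquad\text{for all }x.\tag{8}$$
Querying a basis of its range reveals $Pz$. The output $s_i=\operatorname{sign}\langle p_i,Pz\rangle$ then has score
$$\sqrt{2/\pi}\sum_i\mathbb E|Pp_i|\ge(1-O(\varepsilon))\sqrt{2/\pi}\,F(W).$$
By Lemma 2(b), this proves the theorem.

Let $E_0$ be the spectral subspace of $W'$ for eigenvalues at most $\varepsilon$. Group the other eigenvalues by the intervals $(\omega_j/(1+\varepsilon),\omega_j]$, where $\omega_j=(1+\varepsilon)^{1-j}$. This gives spectral subspaces $E_1,\dots,E_q$, with $q=O(\varepsilon^{-1}\log(1/\varepsilon))$. We choose a random subspace in each $E_j$ and let $P$ project onto their sum. By convexity of the Euclidean norm, it suffices to prove (8) within each $E_j$.

For $j\ge1$ with $n_j=\dim E_j>0$, choose a uniformly random subspace of dimension $k_j=\min(n_j,\lceil\omega_jn_j\rceil+1)$. For $x\in E_j$, rotation invariance gives
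$$\mathbb E|Px|=|x|\,\frac{\mathbb E\chi_{k_j}}{\mathbb E\chi_{n_j}}\ge\sqrt{\omega_j}\,|x|\ge\sqrt{x^\top W'x}.$$

Let $W_0$ be the restriction of $W'$ to $E_0$. There, take the row span of a matrix $A$ with $k_0=\lceil\operatorname{tr}W_0\rceil+3$ independent $N(0,W_0)$ rows. Fix $x\in E_0$ with $W_0x\neq0$, and put $u=W_0^{1/2}x/|W_0^{1/2}x|$. The vector $w=A^\top Ax/|Ax|$ lies in the span. By (1), we can write
$$w=W_0^{1/2}\big(\chi u+(I-uu^\top)\xi\big),\qquad\chi\sim\chi_{k_0}.$$
Hence $\langle w,x\rangle=\chi|W_0^{1/2}x|$. Since $\mathbb E\chi^{-2}=1/(k_0-2)$,
$$\mathbb E\,\frac{|w|^2}{\chi^2}\le\varepsilon+\frac{\operatorname{tr}W_0}{k_0-2}\le1+\varepsilon.$$
Now (8) follows from $|Px|\ge\langle w,x\rangle/|w|$ and Jensen's inequality.

The total rank is at most $(1+\varepsilon)\operatorname{tr}W'+2q+4\le(1-\varepsilon)k+2q+4$. For a suitable $C_0$ and all large $k$, this is at most $k$. ∎

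### A.5 Proof of Theorem 4

The upper bound on the score is Lemma 2(b,c). We first match it, and then estimate $e_r$.

**A scalar design.** By induction, each $V_j$ is even and nonnegative, and $V_j(x)-x^2$ is $2$-Lipschitz. The infima can therefore be taken over rational $\sigma$, and nearly optimal choices can be made as even measurable functions of $x$. These choices give a square-integrable martingale with final value
$$M_r=\sum_{j\le r}\sigma_j(Z_1,\dots,Z_{j-1})Z_j,$$
where the $Z_j$ are independent standard Gaussians. The variable $M_r$ is odd in $(Z_1,\dots,Z_r)$, and $\mathbb E(|M_r|-1)^2$ is arbitrarily close to $e_r$. Recall that
$$(\mathbb E|M_r|)^2/\mathbb EM_r^2\ge1-\mathbb E(|M_r|-1)^2.$$

Approximate $\operatorname{sign}M_r$ in Gaussian $L^2$ by an odd function $\phi:\mathbb R^r\to[-1,1]$ with bounded first and second derivatives. Approximate each $\sigma_j$ in $L^2$ by a positive bounded Lipschitz function, and rescale. For any $\varepsilon>0$, this gives a design with
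$$\sum_j\mathbb E\sigma_j^2=1,\qquad\sum_j\mathbb E[\sigma_j\partial_j\phi]=\mathbb E[\phi M_r]\ge\sqrt{1-e_r}-\varepsilon.\tag{9}$$
The second identity is Gaussian integration by parts.

**The attacker.** We act on the tile sums $\bar g$. In batch $j$, let $\Lambda_j$ be diagonal with entries $\sigma_j(w_{1,i},\dots,w_{j-1,i})$. Draw a standard Gaussian matrix $U_j$ with $k_j=\lfloor k\,\mathbb E\sigma_j^2\rfloor$ rows. Query $y=U_j\Lambda_j\bar g$, and set $w_j=U_j^\top y/|y|$. Finally, set $v_i=\phi(w_{1,i},\dots,w_{r,i})$ and expand it over the tiles as in Algorithm 2.

The procedure is unchanged by positive scaling of $\bar g$. Condition on $\bar g$, and put $h=\bar g/|\bar g|$ and $\mu=\|h\|_4^2$. Then $\|h\|_3^3\le\mu$. By (6), it suffices to treat sequences with $\sqrt k\mu\to0$.

By (1), we can realize the process with independent standard Gaussian vectors $\xi_1,\dots,\xi_r$ as
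$$w_j=\xi_j+\lambda_j\Lambda_jh,\qquad\lambda_j=\frac{\chi_{k_j}-\langle\xi_j,\Lambda_jh\rangle/|\Lambda_jh|}{|\Lambda_jh|}.$$
The numerator is $\sqrt{k_j}+O_P(1)$. Write $\xi^{(i)}=(\xi_{1,i},\dots,\xi_{r,i})$. For any bounded function $f$, Chebyshev's inequality gives
$$\sum_ih_i^2f(\xi^{(i)})=\mathbb Ef+O_P(\mu).\tag{10}$$

We claim that $\lambda_j=(1+o_P(1))\sqrt k$. Suppose this holds for the earlier batches. Then the $i$-th entry of $\Lambda_j$ differs from $\sigma_j(\xi^{(i)})$ by at most $O_P(\sqrt k)|h_i|$, uniformly in $i$. By (10), $|\Lambda_jh|^2=\mathbb E\sigma_j^2+O_P(\sqrt k\mu)$, which proves the claim for batch $j$.

Taylor's theorem, applied pathwise, now gives
$$\langle v,h\rangle=\sum_ih_i\phi(\xi^{(i)})+\sum_j\lambda_j\sum_ih_i^2(\sigma_j\partial_j\phi)(\xi^{(i)})+O_P(k\mu).$$
The first sum is centered with variance at most $1$, and $k\mu=o(\sqrt k)$. By (9) and (10),
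$$\langle v,\bar g\rangle=\big(\mathbb E[\phi M_r]+o_P(1)\big)\sqrt{kQ}.$$
Lemma 2(a) lets us take expectations. Now send $\varepsilon\to0$ and $\ell\to\infty$.

**A potential for $e_r$.** Let $f(x)=\sqrt{(1-x^2)_+}$. For $|x|<1$ and $\sigma=\theta(1-x^2)$ with $0\le\theta\le1$,
$$1-(x+\sigma Z)^2=(1-x^2)(1-Y),\qquad Y=2x\theta Z+(1-x^2)\theta^2Z^2.$$
For all real $Y$ we have $\sqrt{(1-Y)_+}=1-Y/2-Y^2/8+O(|Y|^3)$. Thus $\mathbb Ef(x+\sigma Z)=f(x)(1-\theta^2/2+O(\theta^3))$, uniformly in $x$. So there is $\theta_0\in(0,\frac12]$ such that, for $\theta\le\theta_0$,
$$(1-\theta^2)f(x)\le\mathbb Ef(x+\sigma Z)\le(1-\theta^2/4)f(x).\tag{11}$$
From now on, set $\theta=\theta_0r^{-1/4}$.

**Upper bound on $e_r$.** Use $\sigma_j=\theta(1-M_{j-1}^2)_+$. On $[-1,1]$ we have $(|x|-1)^2\le f(x)$. The process stops once it leaves this interval. Leaving at step $j$ requires $|Z_j|>1/(2\theta)$, and the overshoot is at most $\theta|Z_j|$. Hence
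$$e_r\le(1-\theta^2/4)^r+r\,\mathbb E\big[Z^2\mathbf 1_{|Z|>1/(2\theta)}\big]=e^{-\Omega(\sqrt r)}.$$

**Lower bound on $e_r$.** Consider any scalar design, and let $\eta=\mathbb E(|M_r|-1)^2<\infty$. By Jensen's inequality, $\mathbb E(|M_j|-1)_+^2\le\eta$ for every $j$.

Let $\mathcal L_j$ be the event that $|M_{j-1}|<1$ and $\sigma_j>\theta(1-M_{j-1}^2)$. On this event, the nearer endpoint of $[-1,1]$ is within distance $\sigma_j/\theta$. So the step overshoots by at least $\sigma_j$ with conditional probability at least $p=\Pr[Z\ge1+1/\theta]$. It follows that $\mathbb E[\sigma_j^2\mathbf 1_{\mathcal L_j}]\le\eta/p$.

On $\mathcal L_j$ we also have $f(M_{j-1})\le\sqrt{\sigma_j/\theta}$. Use Hölder's inequality on $\mathcal L_j$ and (11) off it to get
$$\mathbb Ef(M_j)\ge(1-\theta^2)\,\mathbb Ef(M_{j-1})-\theta^{-1/2}(\eta/p)^{1/4}.$$
Finally, $f(M_0)=1$ and $\mathbb Ef(M_r)\le\sqrt2\,\eta^{1/4}$. Therefore
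$$(1-\theta^2)^r\le\eta^{1/4}\big(\sqrt2+r\theta^{-1/2}p^{-1/4}\big).$$
Both $(1-\theta^2)^r$ and $p$ are at least $e^{-O(\sqrt r)}$. Hence $\eta\ge e^{-O(\sqrt r)}$. ∎

### A.6 Proof of Theorem 5

We use the gap form of [BRS17, Theorem 1.3], which is stated there for the operator norm $\sqrt{\mathrm{OPT}}$. For every $\beta>0$, it is NP-hard to distinguish rational positive semidefinite matrices $\Sigma_0$ with $\mathrm{OPT}(\Sigma_0)\ge1$ (*yes*) from those with $\mathrm{OPT}(\Sigma_0)\le2/\pi+\beta$ (*no*). Fix $\beta$ small in terms of $\gamma$.

By the little Grothendieck inequality, a no-instance has $\mathrm{SDP}(\Sigma_0)<1+2\beta$. Solving the semidefinite program to accuracy $\beta/2$ therefore either certifies a yes-instance or shows that $\mathrm{SDP}(\Sigma_0)\le1+3\beta$. Assume the latter.

By Theorem 2, there are $k$ and $q$, depending only on $\beta$, such that
$$A_k(I_q)\ge(1-\beta)\sqrt{kq},\qquad N_k(I_q)\ge(1-\beta)\sqrt{2kq/\pi}.$$
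Let $\Sigma=I_q\otimes\Sigma_0$. Its values of $\mathrm{OPT}$ and $\mathrm{SDP}$ are $q$ times those of $\Sigma_0$.

In a yes-instance, pair each block of $g$ with a sign vector attaining $\mathrm{OPT}(\Sigma_0)$. This gives $q$ independent Gaussians with a common variance of at least $1$. Attacking these shows that the two displayed bounds also hold for $\Sigma$. Lemma 2 gives $N_k(\Sigma)\le\sqrt{2kq(1+3\beta)/\pi}$. For small $\beta$ the promise of the theorem therefore holds, and the assumed attacker has score at least
$$(1+\gamma)(1-\beta)\sqrt{2kq/\pi}.$$

In a no-instance, Lemma 2(a) bounds every attacker's score by $\sqrt{kq(2/\pi+\beta)}$. For small $\beta$, this is smaller by a constant factor.

In both cases, $\mathbb E\langle s,g\rangle^2\le(k+1)q(1+3\beta)$. We can sample $g$ and simulate the attacker in polynomial time, up to negligible error. By Chebyshev's inequality, the average of $\langle s,g\rangle$ over a constant number of runs distinguishes the two cases with probability at least $2/3$. ∎
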